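# A Sharp Remainder Condition for the Linearized Controllability Analysis of Lipschitz Semilinear Systems with Bounded Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear system on a Hilbert space inherits local exact controllability from its linearization if the nonlinear term is continuously differentiable. In finite dimensions, a Lipschitz term only has to be differentiable at the equilibrium. We show that in infinite dimensions this is insufficient already for a chain of three integrators, and we determine what is needed instead. Consider an exactly controllable pair of bounded operators $(A,B)$ and a concave modulus $\varepsilon$. Let $m$ be the least integer for which the range of $[B,AB,\dots,A^{m-1}B]$ has finite codimension. Then all Lipschitz terms with $\|f(x)\|\le\varepsilon(\|x\|)\|x\|$ preserve local exact controllability if and only if $m\le2$ or
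$$\int_0\frac{\varepsilon(r)^{1/(m-2)}}{\log(1/\varepsilon(r))}\,\frac{dr}{r}<\infty .$$
For the Schrödinger equation on the line, controlled on a periodic family of separated intervals, and $\varepsilon(r)=\exp(-\log^\beta(1/r))$, all such terms preserve local exact controllability if $\beta>1/2$, but not if $\beta<1/2$.

## 1. Introduction

Linearization is the standard way to prove local controllability of a system $\dot x=Ax+f(x)+Bu$ with $f(0)=0$ and $Df(0)=0$. Kolar and Schöberl (2020) justify it on Hilbert spaces when $Df$ is locally Lipschitz and the Taylor remainder of $f$ is of order $1+\gamma$. They ask whether these assumptions can be relaxed. By the theorem of Graves (1950), it suffices that the Lipschitz constant of $f$ on small balls around the origin tends to zero, which covers every $C^1$ map. Marbach (2026, Section 3.2) gives a recent formulation of the linear test under such a strict differentiability hypothesis.

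The linearized stability analysis needs less, namely a Lipschitz map with $f(x)=o(\|x\|)$. In finite dimensions this also suffices for controllability, thanks to Brouwer's theorem, see Halkin (1974). In infinite dimensions Brouwer's theorem fails even for Lipschitz maps, see Benyamini and Sternfeld (1983). Local inversion can also fail under weakened differentiability assumptions, see Hamamdjiev and Zlateva (2026). Such examples do not settle the control problem, however, because an input can correct its own errors infinitely often in finite time.

In the present paper, we determine how fast $\|f(x)\|/\|x\|$ must tend to zero for the linear test to hold for all Lipschitz maps $f$. For bounded $A$ and $B$ and concave rates, the answer is the necessary and sufficient condition in the abstract. For instance, if $m\ge3$, a remainder of order $\|x\|/\log^\alpha(1/\|x\|)$ is admissible exactly when $\alpha>m-2$. If the condition fails, we construct a Lipschitz, everywhere Fréchet differentiable $f$ for which the states reachable in any time form a set with empty interior. Its derivative is discontinuous only at the origin. We also treat two classes of partial differential equations, for which the constructed maps are nonlocal. To our knowledge, these thresholds are new.

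Several ingredients have precedents. Corrections on shrinking time intervals are used for null controllability by Lebeau and Robbiano (1995) and Liu et al. (2013). The relation between the Kalman index and the cost of fast controls is due to Seidman (1988). Our counterexample combines a signed drift as in Beauchard and Marbach (2018), a shift as in Kakutani (1943), and a cutoff by a running norm as in de Bouard and Debussche (1999). Consecutive corrections alone lead to the integral without the logarithm. To reach the exact threshold, we carry out about $\log(1/\varepsilon)$ corrections within one time interval.

## 2. Preliminaries

All Hilbert spaces are real, and complex spaces carry the real part of their inner product. The letter $C$ denotes constants that may change from line to line, and $|E|$ is the Lebesgue measure of $E$.

**Definition 1.** (Modulus) A modulus is a continuous, concave, nondecreasing function $\varepsilon:[0,\infty)\to[0,1]$ with $\varepsilon(0)=0$ and $\varepsilon(r)>0$ for $r>0$.

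A modulus is strictly increasing near zero. For large integers $j$, we can therefore define $s_j>0$ and $\Delta_j>0$ by
$$\varepsilon(e^{-s_j})=e^{-j},\qquad \Delta_j=s_{j+1}-s_j .$$
All series over $j$ start at a sufficiently large index.

We use two standard results. For the first, see Kato (1966, Chapter IV).

**Lemma 2.** (Finite Codimension) Let $G$ be a bounded operator between Hilbert spaces. Its range has finite codimension if and only if $G^*$ is bounded below on a closed subspace of finite codimension. Such a range is closed, and the property persists under perturbations of small norm. If $G$ is surjective, all operators sufficiently close to $G$ have uniformly bounded linear right inverses.

**Theorem 3.** (Schauder) A continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point.

## 3. Semilinear Systems

Let $X$ and $U$ be Hilbert spaces, let $A$ generate a strongly continuous semigroup $T(t)$ on $X$, and let $B:U\to X$ be bounded. We study
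$$\dot x=Ax+f(x)+Bu,\qquad x(0)=0. \tag{1}$$
For a modulus $\varepsilon$, let $\mathcal F_\varepsilon$ be the class of globally Lipschitz maps $f:X\to X$ with
$$\|f(x)\|\le\varepsilon(\|x\|)\,\|x\| \tag{2}$$
near the origin. These maps have Fréchet derivative $Df(0)=0$, so the linearized system is the pair $(A,B)$.

For every $u\in L_2([0,\tau];U)$ there is a unique mild solution, and we write $S_\tau(u)=x(\tau)$. If $\psi$ is a $C^1$ curve in $D(A^*)$ with its graph norm, then $\langle x,\psi\rangle$ is absolutely continuous and
$$\frac{d}{dt}\langle x,\psi\rangle=\langle x,\dot\psi+A^*\psi\rangle+\langle f(x),\psi\rangle+\langle u,B^*\psi\rangle . \tag{3}$$
This follows by approximating $f(x)+Bu$ by smooth functions of time.

**Definition 4.** The linear test is *valid* for $\varepsilon$ on $[0,\tau]$ if, for every $f\in\mathcal F_\varepsilon$, the image under $S_\tau$ of each neighborhood of zero is a neighborhood of zero. A map $f\in\mathcal F_\varepsilon$ is *obstructing* if it is continuously Fréchet differentiable on $X\setminus\{0\}$ and the set
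$$\{S_\tau(u):\ \tau>0,\ u\in L_2([0,\tau];U)\}$$
has empty interior.

Suppose now that $A$ is bounded and $(A,B)$ is exactly controllable on $[0,\tau]$. Put
$$\mathcal C_k=[B,AB,\dots,A^{k-1}B]:U^k\to X,\qquad \mathcal C_0=0.$$
Truncating the exponential series in the linear controllability map and applying Lemma 2 shows that some $\mathcal C_k$ is surjective, cf. Korobov and Rabah (1979). The *essential index* $m$ is the least $k$ for which the range of $\mathcal C_k$ has finite codimension. It is zero if $\dim X<\infty$. A chain of $m$ integrators in an infinite-dimensional space has essential index $m$.

We write $n=\max(m-2,0)$. For $n\ge1$, our condition is
$$\int_0^{r_0}\frac{\varepsilon(r)^{1/n}}{\log(1/\varepsilon(r))}\,\frac{dr}{r}<\infty\quad\text{for small }r_0>0. \tag{D}$$
Substituting $r=e^{-s}$ and splitting the integral at the points $s_j$ shows that (D) is equivalent to
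$$\sum_j e^{-j/n}\,\frac{\Delta_j}{j}<\infty . \tag{4}$$

## 4. Construction of an Obstructing Nonlinearity

In this section $A$ may be unbounded. We assume that there are mutually orthogonal closed subspaces $X_k$, $k\ge1$, unit vectors $\phi_k\in X_k\cap D(A^*)$, and curves $\psi_k\in C^1([-1,1];D(A^*))$ with the following properties, for some $K\ge1$.

- **(C1)** We have $\psi_k(0)=A^*\phi_k$. The vectors $\psi_k(t)$ and $A^*\psi_k(t)$ lie in $X_k$ and have norm at most $K$.
- **(C2)** The vectors $B^*\phi_k$ and $B^*\psi_k(t)$ have norm at most $K4^{-k}$.
- **(C3)** There is a nonincreasing summable sequence $\theta_j>0$ such that, for all large $j$ and all $k$,
$$\int_{-\theta_j}^{\theta_j}\|\dot\psi_k(t)-A^*\psi_k(t)\|\,dt\le e^{-j-6}.$$

For $x\in X$, let $x_k$ be its orthogonal projection onto $X_k$, and put
$$v_k=\langle x,A^*\phi_k\rangle,\qquad R_k=\Big(\sum_{l\ge k}\|x_l\|^2\Big)^{1/2},\qquad V_k=\Big(\sum_{l\ge k}v_l^2\Big)^{1/2}.$$
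By (C1), $|v_k|\le K\|x_k\|$. We smooth the modulus by setting
$$h(r)=\frac14\int_0^1\varepsilon(rs)\,ds,\qquad \omega(r)=rh(r).$$
Then $h$ is a modulus, it is $C^1$ on $(0,\infty)$, and $\varepsilon/8\le h\le\varepsilon/4$. Concavity gives $rh'(r)\le h(r)$, and hence $0\le\omega'\le1$.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$g_k(x)=h(R_k)\Big(\sqrt{\|x_k\|^2+16^{-k}}-4^{-k}\Big),\qquad \chi_k(x)=\chi\Big(\frac{V_k}{\omega(\|x\|)}\Big),$$
with $g_0=0$ and $\chi_k(0)=1$. Our nonlinearity is
$$f(x)=\sum_{k\ge1}\big(g_k+g_{k-1}-\chi_kv_k\big)\,\phi_k . \tag{5}$$
The first two terms turn any motion in $X_k$ into a positive drift along $\phi_k$ and $\phi_{k+1}$. The third prevents $v_k$ from compensating this drift while $V_k$ is small compared with the whole state.

**Lemma 5.** The map (5) belongs to $\mathcal F_\varepsilon$ and is continuously Fréchet differentiable on $X\setminus\{0\}$.

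*Proof.* Write $\omega=\omega(\|x\|)$. The sequence $g=(g_k)$ has $\ell_2$-norm at most $\omega$. Since $V_k$ is nonincreasing in $k$,
$$\sum_{k:\,V_k\le2\omega}v_k^2\le4\omega^2 . \tag{6}$$
Thus $\|f(x)\|\le4\omega$, which proves (2).

Where $R_k>0$, the function $g_k$ is $C^1$ and
$$|Dg_k(x)\xi|\le h(R_k)\|\xi_k\|+h'(R_k)\|x_k\|\|\xi\|\le2h(R_k)\|\xi\| .$$
Where $R_k=0$, it has derivative zero. Hence $g_k$ is $C^1$ on $X$. From $\|x_k\|^2\le2R_k(R_k-R_{k+1})$ and concavity we get
$$h'(R_k)^2\|x_k\|^2\le2h(R_k)\big(h(R_k)-h(R_{k+1})\big),$$
and therefore
$$\sum_{k\ge N}|Dg_k(x)\xi|^2\le6h(R_N)^2\|\xi\|^2 .$$
Now $R_N\to0$ uniformly on compact sets. So the derivatives of the finite sections of $g$ converge in operator norm, uniformly on compact sets. Integration along segments shows that $g:X\to\ell_2$ is $C^1$ with bounded derivative.

Near a point $x\ne0$, all but finitely many $\chi_k$ are identically $1$, and the others are $C^1$. Thus $x\mapsto(\chi_kv_k)$ is $C^1$ away from zero. Moreover, $\|D\chi_k\|\le C/\omega$, and $D\chi_k=0$ unless $V_k\le2\omega$. By (6), this map also has bounded derivative. Since $f$ is continuous at zero, it is globally Lipschitz. $\square$

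Next we show that a solution ending at certain targets must linger near every small amplitude.

**Lemma 6.** Let $x$ solve (1) on $[0,\tau]$ with $f$ given by (5), and suppose that
$$4^k\langle x(\tau),\phi_k\rangle\to-\infty . \tag{7}$$
Let $j$ be sufficiently large and put $\eta=e^{-j-4}$. Then for every $\rho\in(0,\eta^2]$ with $h(\rho^2)\ge\eta$ there is $t_*\in[0,\tau]$ such that
$$\|x(t_*)\|\le\eta^{-3}\rho,\qquad \|x(t)\|>\eta^3\rho\quad\text{for all }t\in[0,\tau]\text{ with }|t-t_*|\le\theta_j .$$

*Proof.* Constants may depend on $K$, $\tau$ and $u$, but not on $k$, $j$ or $\rho$.

*Step 1: the drift must be compensated.* Put
$$E_k=\{t:\ V_k(t)>\omega(\|x(t)\|)\},\qquad b_k=\int_{E_k}|v_k|\,dt,\qquad \bar b_k=\Big(\sum_{l\ge k}b_l^2\Big)^{1/2}.$$
The sets $E_k$ decrease and have empty intersection, so $|E_k|\to0$. Minkowski's inequality gives $\bar b_k\le\int_{E_k}V_k\,dt\to0$. By (3),
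$$\frac d{dt}\langle x,\phi_k\rangle=(1-\chi_k)v_k+g_k+g_{k-1}+\langle u,B^*\phi_k\rangle ,$$
and $\chi_k=1$ outside $E_k$. Integrating and using (C2) and (7), we find $k_0\ge2$ such that
$$4^{-k}+\int_0^\tau(g_k+g_{k-1})\,dt\le b_k,\qquad k\ge k_0 . \tag{8}$$

*Step 2: choice of an index.* Let
$$a_k=\int_0^\tau\|x_k\|\,dt,\qquad d_k=\int_{\{R_k\le\rho^2\}}\|x_k\|\,dt .$$
Minkowski's inequality gives $\|(d_k)\|_{\ell_2}\le\tau\rho^2$. Where $R_k>\rho^2$, we have $\|x_k\|\le g_k/\eta+4^{-k}$. Once $4\tau\eta\le1$, inequality (8) therefore yields
$$a_k\le b_k/\eta+d_k,\qquad a_{k-1}\le b_k/\eta+d_{k-1},\qquad k\ge k_0 . \tag{9}$$

Let $N$ be the first index $N\ge k_0$ with $\bar b_N\le\rho$. By (8), $4^{-N}\le\rho\le\eta^2$. Hence $N\to\infty$ as $j\to\infty$, uniformly in $\rho$, and we may assume $N>k_0$. Since $b_{k-1}\le Ka_{k-1}$, the second inequality in (9) gives
$$\rho<\bar b_{N-1}\le K\bar b_N/\eta+K\tau\rho^2 .$$
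For large $j$ it follows that
$$\eta^2\rho\le\bar b_N\le\rho . \tag{10}$$

*Step 3: the upper bound.* Apply (3) to the constant curve $\psi_k(0)$. With (C1), (C2) and (8), we get $\max_t|v_k|\le C(a_k+b_k)$ for $k\ge k_0$. By (9) and (10), $\max_tV_N\le C\rho/\eta$.

For $t\in E_N$, either $\|x(t)\|\le\rho^2$ or
$$\eta\|x(t)\|\le\omega(\|x(t)\|)\le C\rho/\eta .$$
Thus, for large $j$, every $t\in E_N$ satisfies $\|x(t)\|\le\eta^{-3}\rho$.

*Step 4: the lower bound.* Write $\theta=\theta_j$, and take $j$ so large that $K\theta\le1/2$. Suppose that no point of $E_N$ can serve as $t_*$. Then every $t\in E_N$ is within distance $\theta$ of a time $t'$ with $\|x(t')\|\le\eta^3\rho$. We take the nearest such time, and the smaller one in case of a tie, so that $t'$ is a measurable function of $t$.

For $k\ge N$, let
$$w_k(s)=\int_{[0,\tau]\cap[s-\theta,s+\theta]}\|(\dot\psi_k-A^*\psi_k)(s-\sigma)\|\,\|x_k(\sigma)\|\,d\sigma .$$
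By (C3), $\int_{\mathbb R} w_k\le\eta a_k/6$. For $s$ between $t'$ and $t$, apply (3) to $\sigma\mapsto\psi_k(s-\sigma)$ between $t'$ and $s$. Using (C1), (C2) and (8), we obtain
$$|v_k(s)|\le K\|x_k(t')\|+Cb_k+w_k(s)+K\Big|\int_{t'}^t|v_k|\,d\sigma\Big| .$$
Integrating this inequality in $s$ and using $K\theta\le1/2$ bounds its last term. Setting $s=t$ then gives
$$|v_k(t)|\le2K\|x_k(t')\|+Cb_k+w_k(t)+2K\int_{t-\theta}^{t+\theta}w_k\,ds .$$
We integrate over $t\in E_k\subset E_N$. Since $1+4K\theta\le3$, the result is
$$b_k\le2K\int_{E_N}\|x_k(t')\|\,dt+C|E_N|\,b_k+\tfrac12\eta a_k .$$
For large $j$ we have $C|E_N|\le1/4$, so (9) implies
$$b_k\le8K\int_{E_N}\|x_k(t')\|\,dt+2\eta d_k .$$
Taking $\ell_2$-norms over $k\ge N$ yields
$$\bar b_N\le8K\tau\eta^3\rho+2\tau\eta\rho^2\le C\eta^3\rho .$$
For large $j$ this contradicts (10). $\square$

Adding up these waiting times gives the obstruction.

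**Theorem 7.** Assume (C1)–(C3). If $\sum_j\theta_j\Delta_j/j=\infty$, then the map (5) is obstructing.

*Proof.* The states $p$ with $4^k\langle p,\phi_k\rangle\to-\infty$ are dense, since in any state we can replace the coefficients of $\phi_k$ by $-2^{-k}$ from a large index onward. By Lemma 5, it suffices to show that none of them is reachable.

Suppose that a solution satisfies (7). For each large $j$, place $\lfloor\Delta_j/(16j)\rfloor$ nonoverlapping intervals of length $8j$ in $[s_j/2,s_{j+1}/2]$. Let $[s-4j,s+4j]$ be one of them and put $\rho=e^{-s}$. With $\eta=e^{-j-4}$,
$$\rho\le e^{-4j}\le\eta^3,\qquad h(\rho^2)\ge e^{-j-1}/8\ge\eta .$$
Lemma 6 provides a time $t_*$ with $\|x(t_*)\|\le e^{-(s-4j)}$ such that $\|x\|>e^{-(s+4j)}$ within distance $\theta_j$ of $t_*$.

The time belonging to any interval further to the right is therefore more than $\theta_j$ away from $t_*$. Since $(\theta_j)$ is nonincreasing, the time intervals of length $\theta_j$ centered at the points $t_*$ are pairwise disjoint. Hence
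$$\sum_j\theta_j\Big\lfloor\frac{\Delta_j}{16j}\Big\rfloor\le\tau+1 .$$
As $\sum_j\theta_j<\infty$, this contradicts the hypothesis. $\square$

## 5. Local Surjectivity of the Controllability Map

In this section $A$ is bounded, and $(A,B)$ is exactly controllable on $[0,\tau]$ with essential index $m$. For later use, Lemma 8 and Theorem 9 allow a continuous time-dependent term $f(t,x)$, with Lipschitz constant $L$ in $x$ and the bound (2) uniform in $t$.

We first treat the directly actuated part of the state as a new input. Let $P$ be the spectral projection of $BB^*$ for $[\lambda,\infty)$, where $\lambda>0$, and let $W$ be its range. Then $\|B-PB\|\le\sqrt\lambda$, and $B^+=B^*(BB^*|_W)^{-1}P$ is bounded with $BB^+=P$. By Lemma 2, we can fix $\lambda$ so small that $(A,P)$ is exactly controllable on $[0,\tau]$ and $W+AW+\dots+A^{n+1}W$ has finite codimension.

Put $Q=I-P$, $Y=W^\perp$, $A_1=QA|_Y$ and $B_1=QA|_W$. Let $y$ and $w$ be $H^1$ curves in $Y$ and $W$ with
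$$\dot y=A_1y+B_1w+Qf(t,y+w). \tag{11}$$
Then $x=y+w$ solves the differential equation in (1) with the input
$$u=B^+\big(\dot w-Ax-f(t,x)\big). \tag{12}$$

By induction,
$$W+AW+\dots+A^{n+1}W=W\oplus Y_0,\qquad Y_0=\operatorname{Ran}[B_1,A_1B_1,\dots,A_1^nB_1].$$
Hence $Y_0$ is closed, and its orthogonal complement $F$ in $Y$ is finite-dimensional. Let $\Pi$ be the orthogonal projection of $Y$ onto $Y_0$.

We construct trajectories backward from the target. In the next lemma, the $Y_0$-component is reduced by a factor of order $\delta$ in a time $\delta$.

**Lemma 8.** There are constants $c>0$ and $C_0\ge1$ with the following property. Let $[t_0,t_0+\delta]\subset[0,c]$, and suppose that
$$\|f(t,x)\|\le c\,\delta^n\|x\|\quad\text{for }\|x\|\le r. \tag{13}$$
For every $\zeta\in Y$ with $\|\zeta\|\le\delta^{3n+5}r$, there is a solution of (11), (12) on this interval with $\|x(t)\|+\|u(t)\|\le r$, with $w=0$ at both ends, and with
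$$y(t_0+\delta)=e^{(t_0+\delta)A_1}\zeta,\qquad y(t_0)=e^{t_0A_1}\Phi(\zeta).$$
The map $\Phi$ is continuous and satisfies
$$\|\Pi\Phi(\zeta)\|\le C_0\delta\|\zeta\|,\qquad \|\Phi(\zeta)-\zeta\|\le C_0\|\Pi\zeta\|+C_0\delta\|\zeta\| . \tag{14}$$

*Proof.* The constants $C$ below do not depend on $c$ once $c$ is small. Put
$$\delta'=\delta/(n+1),\qquad \mu=\delta^{n+2},\qquad N=\lceil\log_2(1/\delta)\rceil .$$
For small $c$ we have $(n+1)N\mu\le\delta^{n+1}$. Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$, and let $\varphi_i(t)=\mu^{-1}\varphi((t-t_0)/\mu-i)$ for $0\le i<N$.

For $\gamma_0,\dots,\gamma_n\in W$, consider the pulse train
$$w(t)=\sum_{l=0}^n\sum_{k=0}^l\binom lk\frac{(-1)^k}{(\delta')^l}\,\varphi_i(t-k\delta')\,\gamma_l .$$
Trains with different $i$ have disjoint supports in $(t_0,t_0+\delta)$. The union of all these supports has measure at most $\delta^{n+1}$. With $D=(I-e^{-\delta'A_1})/\delta'$, the binomial formula gives
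$$\int e^{-tA_1}B_1w\,dt=\Big(\int\varphi_i(t)e^{-tA_1}dt\Big)\sum_{l=0}^nD^lB_1\gamma_l .$$
As an operator acting on $(\gamma_l)$, this differs from $[B_1,\dots,A_1^nB_1]$ by $O(c)$. By Lemma 2, for each $i$ we can choose a train $w_i[z]$, depending linearly on $z\in Y_0$, with
$$\Pi\int e^{-tA_1}B_1w_i[z]\,dt=z,\qquad \Big\|\int e^{-tA_1}B_1w_i[z]\,dt\Big\|\le C\|z\|,$$
$$\|w_i[z]\|_{L_1}\le C\delta^{-n}\|z\|,\qquad \|w_i[z]\|_{C^1}\le C\delta^{-3n-4}\|z\| .$$

Since $f(t,0)=0$, the nonlinear map
$$J(w)=\int_{t_0}^{t_0+\delta}e^{-tA_1}\big(B_1w+Qf(t,w)\big)\,dt$$
is additive on functions with disjoint supports. Define
$$z_0=\Pi\zeta,\qquad z_{i+1}=z_i-\Pi J(w_i[z_i]).$$
The linear terms cancel. Inductively, each $w_i[z_i]$ stays in the ball of radius $r$, and (13) gives $\|z_{i+1}\|\le Cc\|z_i\|\le\|z_i\|/2$. The sum $w=\sum_{i<N}w_i[z_i]$ therefore satisfies
$$\|\Pi\zeta-\Pi J(w)\|=\|z_N\|\le\delta\|\zeta\|,\qquad \|J(w)\|\le C\|\Pi\zeta\| . \tag{15}$$

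Solve (11) backward with this $w$ and the prescribed final value. Gronwall's lemma gives
$$\max_t\|y\|\le C(\|\zeta\|+\|w\|_{L_1})\le C\delta^{-n}\|\zeta\| .$$
By (12), $\|x\|+\|u\|\le C\delta^{-3n-4}\|\zeta\|\le r$ for small $c$.

The difference $f(t,y+w)-f(t,w)$ has norm at most $L\|y\|$ on the support of $w$, and at most $c\delta^n\|y\|$ elsewhere. Consequently,
$$\|\Phi(\zeta)-\zeta+J(w)\|\le C\delta^{n+1}\max_t\|y\|\le C\delta\|\zeta\| .$$
Together with (15), this proves (14). The $z_i$, and hence $w$ and $y$, depend continuously on $\zeta$. $\square$

We now concatenate infinitely many such steps. The component in $F$ is handled by a fixed point argument.

**Theorem 9.** If $m\le2$, or if $m\ge3$ and (D) holds, then the linear test is valid for $\varepsilon$ on $[0,\tau]$.

*Proof.* *Step 1: the time grid.* We claim that there are positive numbers $\delta_i,\rho_i$, $i\ge1$, with $\sum_i\delta_i$ arbitrarily small and
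$$\rho_{i+1}=\delta_i^{1/2}\rho_i,\qquad \rho_i^{1/2}\le\delta_i^{3n+6},\qquad \varepsilon(\rho_i^{1/2})\le c\,\delta_i^n . \tag{16}$$
For $n=0$, take $\delta_i=2^{-i}\delta_0$ with $\delta_0\le2^{-24}$, and then take $\rho_1$ small.

For $n\ge1$ and large $j$, put
$$\delta(j)=(e^{-j}/c)^{1/n},\qquad \rho(j)=e^{-2s_j}\delta(j)^{6n+12}.$$
The inequalities in (16) hold whenever $\delta_i=\delta(j)$ and $\rho_i\le\rho(j)$. Moreover,
$$\delta(j)^{1/2}\le e^{-j/(3n)},\qquad \rho(j+1)/\rho(j)\ge e^{-2\Delta_j-18}.$$
Start with $\rho_1=\rho(j_0)$. For $j=j_0,j_0+1,\dots$ in turn, use the step length $\delta(j)$ exactly $\lceil3n(2\Delta_j+18)/j\rceil$ times. After these steps, $\rho_i\le\rho(j+1)$. The total length is at most
$$C\sum_{j\ge j_0}e^{-j/n}(1+\Delta_j/j),$$
which tends to zero as $j_0\to\infty$, by (4). This proves the claim.

Put $t_i=\sum_{l\ge i}\delta_l$ and $M=4C_0$. Fix the grid so that $t_1\le c$, so that
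$$C_0(M+1)\delta_i\le\delta_i^{1/2}\le1/2\quad\text{for all }i,$$
and so that $(A,P)$ is exactly controllable on $[t_1,\tau]$. The last requirement holds for small $t_1$ by Lemma 2. Multiplying all $\rho_i$ by a common factor below one preserves (16), so $\rho_1$ can still be taken arbitrarily small.

Let $\Phi_i$ be the map of Lemma 8 on $[t_{i+1},t_i]$ with $r=\rho_i^{1/2}$. By (16), it is defined for $\|\zeta\|\le(M+1)\rho_i$.

*Step 2: the last interval.* Fix a target $p$ with $\|p\|\le\rho_1$, and let $q_0\in F$ with $\|q_0\|\le(M+1)\rho_1$. Choose a trajectory $\bar x$ of the linear system $(A,P)$ from $e^{t_1A_1}q_0$ at time $t_1$ to $p$ at time $\tau$, depending linearly and boundedly in $H^1$ on $(q_0,p)$.

Put $w=P\bar x$, solve (11) backward from $y(\tau)=Qp$, and set $\Phi_0(q_0)=e^{-t_1A_1}y(t_1)$. Then $w(t_1)=0$, the map $\Phi_0$ is continuous, and the input (12) has $L_2$-norm $O(\rho_1)$. Comparing $y$ with $Q\bar x$ by Gronwall's lemma gives, for small $\rho_1$,
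$$\|\Phi_0(q_0)-q_0\|\le C\varepsilon(C\rho_1)\rho_1\le\rho_1 . \tag{17}$$

*Step 3: matching the pieces.* Let $\mathcal Q$ be the set of sequences $(q_i)_{i\ge0}$ in $F$ with $\|q_0\|\le(M+1)\rho_1$ and $\|q_i\|\le M\rho_i$ for $i\ge1$. Since $\dim F<\infty$, this is a compact convex subset of $\ell_1(F)$. For $q\in\mathcal Q$, define $z_0=0$ and
$$z_{i+1}=\Pi\Phi_i(z_i+q_i),\qquad e_i=(I-\Pi)\Phi_i(z_i+q_i)-q_i .$$
By (14), (17) and induction, $\|e_0\|\le\rho_1$, and for $i\ge1$ we have $\|z_i\|\le\rho_i$ and $\|e_i\|\le2C_0\rho_i$. Since $\rho_{i+1}\le\rho_i/2$, the map
$$q\mapsto\Big(-\sum_{l\ge i}e_l\Big)_{i\ge0}$$
sends $\mathcal Q$ into itself. It is continuous, because each $e_i$ is continuous and the bounds decay geometrically.

By Theorem 3 it has a fixed point. There $q_{i+1}=q_i+e_i$, which means
$$\Phi_i(z_i+q_i)=z_{i+1}+q_{i+1}.$$
The pieces therefore join to a solution on $(0,\tau]$ with $x(\tau)=p$. On $[t_{i+1},t_i]$ we have $\|x\|+\|u\|\le\rho_i^{1/2}$, so the solution extends continuously by $x(0)=0$. The $L_2$-norm of the input tends to zero with $\rho_1$, uniformly for $\|p\|\le\rho_1$. $\square$

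Theorems 7 and 9 together give our main result.

**Theorem 10.** Let $A$ and $B$ be bounded, let $(A,B)$ be exactly controllable on $[0,\tau]$ with essential index $m$, and let $\varepsilon$ be a modulus. If $m\le2$, the linear test is valid for $\varepsilon$ on $[0,\tau]$. If $m\ge3$, it is valid if and only if (D) holds. When (D) fails, $\mathcal F_\varepsilon$ contains an obstructing map.

*Proof.* By Theorem 9, only the last assertion remains. The range of $\mathcal C_{m-1}=\mathcal C_{n+1}$ has infinite codimension. By Lemma 2, every closed subspace of finite codimension contains unit vectors on which $\mathcal C_{n+1}^*$ is arbitrarily small.

We can thus choose unit vectors $\phi_k$ and spaces $X_k=\operatorname{span}\{(A^*)^i\phi_k:0\le i\le n+1\}$ recursively, such that
$$\|B^*(A^*)^i\phi_k\|\le4^{-k}\quad(0\le i\le n),\qquad \phi_k\perp A^iX_l\quad(l<k,\ 0\le i\le n+1).$$
The spaces $X_k$ are mutually orthogonal. The curves
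$$\psi_k(t)=\sum_{i=0}^{n-1}\frac{t^i}{i!}(A^*)^{i+1}\phi_k \tag{18}$$
satisfy (C1) and (C2), and
$$\dot\psi_k-A^*\psi_k=-\frac{t^{n-1}}{(n-1)!}(A^*)^{n+1}\phi_k .$$
Hence (C3) holds with $\theta_j$ a small multiple of $e^{-j/n}$. If (D) fails, the series (4) diverges and Theorem 7 applies. $\square$

**Remark 11.** For $m\ge3$ and $\varepsilon(r)=\log^{-\alpha}(1/r)$ near zero, (D) means $\alpha>m-2$. The logarithm in (D) matters. For $m=3$, the modulus $1/(\log(1/r)\log\log(1/r))$ satisfies (D), although it violates Dini's condition $\int_0\varepsilon(r)\,dr/r<\infty$.

## 6. Partial Differential Equations

The same criterion holds for cascades of transport or dispersive equations.

**Corollary 12.** Let $A_0$ be a skew-adjoint differential operator with constant coefficients on $H=L_2(\mathbb R^d;\mathbb C)$, and let $m\ge3$. On $X=H^m$, with $U=H$, consider the linear system
$$\partial_tz_i=A_0z_i+z_{i+1}\quad(i<m),\qquad \partial_tz_m=A_0z_m+u .$$
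If (D) holds with $n=m-2$, the linear test is valid for $\varepsilon$ on every interval $[0,\tau]$. Otherwise $\mathcal F_\varepsilon$ contains an obstructing map.

*Proof.* Apply the unitary operator $e^{-tA_0}$ to all components and to the input. The linear part becomes a chain of $m$ integrators. The nonlinearity becomes $e^{-tA_0}f(e^{tA_0}x)$, with the same bounds, so Theorem 9 applies.

Conversely, let $X_k$ consist of the states whose Fourier transform vanishes outside $\{2^{-k}\le|\xi|<2^{1-k}\}$. These spaces are invariant under $A^*$, which is uniformly bounded on them. Choose unit vectors $\phi_k\in X_k$ with only the first component nonzero. Then $B^*(A^*)^i\phi_k=0$ for $i\le m-2$, and we conclude with (18) as before. $\square$

With a localized input, the remainder may have to be much smaller. Let
$$X=U=L_2(\mathbb R;\mathbb C),\qquad A=i\partial_\xi^2,\qquad B=\mathbf 1_{(0,a)+\mathbb Z},\qquad 0<a<1 . \tag{19}$$
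For $0<\beta<1$, let $\varepsilon_\beta$ be a modulus that equals $\exp(-\log^\beta(1/r))$ near zero.

**Theorem 13.** The system (19) is exactly controllable in every time. If $\beta>1/2$, the linear test is valid for $\varepsilon_\beta$ on every interval $[0,\tau]$. If $\beta<1/2$, then $\mathcal F_{\varepsilon_\beta}$ contains an obstructing map.

*Proof.* *The linear cost.* We use the following case of a theorem of Miller (2004). For a nonempty open arc $\mathcal J\subset\mathbb R/\mathbb Z$, there is $C$ such that all solutions of the free Schrödinger equation on the circle satisfy
$$\|z(0)\|\le e^{C/\delta}\|z\|_{L_2((0,\delta)\times\mathcal J)}\quad\text{for small }\delta>0.$$
We transfer this to the line by the Floquet transform, as in Täufer (2023). For a free solution $z$ on $\mathbb R$ and $|\alpha|\le\pi$, put
$$z_\alpha(t,\xi)=\sum_{k\in\mathbb Z}e^{-i\alpha(\xi+k)}z(t,\xi+k).$$
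Then $e^{i\alpha^2t}z_\alpha(t,\xi+2\alpha t)$ is a free solution on the circle. Take $\mathcal J=(a/4,3a/4)$ and $2\pi\delta\le a/4$, square the inequality, and integrate over $\alpha$. By Parseval's identity, the same inequality holds on $\mathbb R$ with observation set $(0,a)+\mathbb Z$.

By duality, there is $C_1>0$ such that, for small $\delta$, every $p$ is reached from zero in time $\delta$ by a linear trajectory $\bar x$ with
$$\|u\|_{L_2}+\max_t\|\bar x\|\le e^{C_1/\delta}\|p\| .$$

*The case $\beta>1/2$.* Let $\sigma$ be large, $\|p\|\le e^{-2\sigma}$ and $\delta=3C_1\sigma^{-\beta}$. Then $\|u\|_{L_2}$ and $\max_t\|\bar x\|$ are at most $e^{-2\sigma+\sigma^\beta/3}\le e^{-\sigma}$. Solve the nonlinear equation backward from $p$ with the same input. Gronwall's lemma gives
$$\max_t\|x-\bar x\|\le\delta e^{L\delta}\max_t\|f(\bar x)\|\le e^{-2(\sigma+\sigma^\beta/3)} .$$
Since $\bar x$ starts at zero, we can repeat the step with the initial value of $x$ as the new target, using $\sigma_{i+1}=\sigma_i+\sigma_i^\beta/3$. As $\sigma_{i+1}\le2\sigma_i$, the total time is
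$$\sum_i3C_1\sigma_i^{-\beta}\le36C_1\int_{\sigma_1}^\infty\sigma^{-2\beta}\,d\sigma .$$
Both this time and $\sum_ie^{-\sigma_i}$ tend to zero as $\sigma_1\to\infty$. The concatenated trajectory tends to zero at its left end. Preceded by an interval of rest, it reaches $p$ at time $\tau$ with an arbitrarily small input.

*The case $\beta<1/2$.* Put $\gamma=1/\beta-1>1$. Choose a unit vector $\phi$ of Gevrey class $\gamma$, supported in a compact interval $I_0\subset(a,1)$. Choose $\vartheta\in C_c^\infty(a,1)$ equal to one near $I_0$, and set
$$\psi(t)=\vartheta\,T(t)^*A^*\phi .$$
Let $\phi_k$ and $\psi_k$ be the translates by $k$, and let $X_k=L_2(k+a,k+1)$. Then (C1) holds, and (C2) holds because $B^*$ vanishes on $X_k$.

The residual $\dot\psi-A^*\psi=[\vartheta,A^*]T(t)^*A^*\phi$ involves only the values of $T(t)^*\phi''$ and $T(t)^*\phi'''$ at points $\xi$ in a compact set disjoint from $I_0$. In the integral formula for the free propagator, substitute $\sigma=(\xi-\xi')^2/4$ for the integration variable $\xi'$. This substitution is analytic and nondegenerate near $I_0$.

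Up to a factor $O(|t|^{-1/2})$, these values are thus Fourier transforms at frequency $1/t$ of compactly supported functions with uniform Gevrey bounds of order $\gamma$. Such transforms are $O(\exp(-c|t|^{-1/\gamma}))$ for some $c>0$, see Rodino (1993, Chapter 1). Hence (C3) holds with $\theta_j$ a small multiple of $j^{-\gamma}$.

Finally, $s_j=j^{1/\beta}$, so $\Delta_j\ge j^{\gamma}$ and $\sum_j\theta_j\Delta_j/j=\infty$. Theorem 7 completes the proof. $\square$

## 7. Conclusion

For bounded generators and Lipschitz nonlinearities, the assumptions of Kolar and Schöberl can be replaced by a remainder estimate at the equilibrium alone. Theorem 10 identifies exactly which concave moduli are admissible, and the answer depends on the linear system only through its essential index. Fréchet differentiability at the equilibrium suffices precisely when this index is at most two. For unbounded generators we have treated only the two classes in Section 6. The endpoint $\beta=1/2$ in Theorem 13 and a criterion for general semigroups remain open.
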